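# Tight dimension-free bounds on customer generation and coresets for the Euclidean p-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for large instances of the $p$-center problem solve it on a small subset of the customers and add customers that are badly served. We determine how many customers this takes in the worst case, for Euclidean instances of arbitrary dimension.

For every fixed ratio $\rho>\sqrt2$, closing the gap between the upper and the lower bound to $\rho$ takes $\Theta(p^{L(\rho)})$ customers. The integer $L(\rho)$ is the escape time of an explicit quadratic recursion. It equals $1$ exactly for $\rho>1+\sqrt2$, and it grows like $2^{3/4}\pi/\sqrt\varepsilon$ for $\rho=\sqrt2+\varepsilon$. For $\rho\le\sqrt2$ there is no bound in terms of $p$. The worst case is taken over instances and over the optimal solutions returned for the subproblems. The lower bound instances have growing dimension and separate sets of customers and locations. The same exponent governs customer generation for the lifted LP-relaxation with a coverage tolerance.

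We also show that $\Theta(p^{L(\rho)})$ is the optimal worst-case size of a subset of the customers that preserves the cost of every set of $p$ centers within a factor $\rho$. For fixed $\rho$, such a subset can be computed in one pass and polynomial time.

## 1 Introduction

In the *$p$-center problem* (pCP) we are given a set $I$ of $n$ customers, a set $J$ of $m\ge p$ potential facility locations, and an integer $p$. We consider *Euclidean instances*, where $I$ and $J$ lie in $\mathbb R^N$ and the dimension $N$ is unrestricted. For $Q\subseteq I$ and a finite set $S\subseteq\mathbb R^N$ let

$$\operatorname{cost}(Q,S)=\max_{x\in Q}\min_{c\in S}\|x-c\|,\qquad z(Q)=\min_{S\subseteq J,\ |S|=p}\operatorname{cost}(Q,S).$$

The pCP asks for a set that attains $z(I)$.

The exact algorithms that scale to very large instances rely on *customer generation* (Chen and Chen, 2009; Contardo et al., 2019; Gaar and Sinnl, 2022). They solve a master problem on a subset $Q$, which gives a lower bound. They then evaluate its solution on all customers, and enlarge $Q$ if some customer is too far away. The approach is useful as long as $Q$ stays small. Gaar and Sinnl (2022) observe that a small part of their inequalities suffices even for very large $n$, but that the number needed rises quickly with $p$.

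This raises the question of how the required number of customers depends on $p$ and on the desired gap. In a fixed dimension, a packing argument gives a bound that is linear in $p$ for any fixed ratio above one. That bound is exponential in the dimension, so it says nothing about applications such as the clustering of high-dimensional data. In this paper we answer the question independently of the dimension.

### 1.1 Contribution and outline

For $\rho>\sqrt2$ define

$$\varphi(\beta)=\frac{\rho^2-1+2\beta^2}{2\rho},\qquad \beta_1=0,\qquad \beta_{\ell+1}=\varphi(\beta_\ell),\qquad L(\rho)=\max\{\ell:\beta_\ell\le1\}.\tag{1}$$

The function $L$ is a staircase whose steps accumulate at $\sqrt2$:

| $\ell$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| largest $\rho$ with $L(\rho)\ge\ell$ | $1+\sqrt2$ | $\approx1.967$ | $\approx1.791$ | $\approx1.696$ | $\approx1.636$ |

We prove the following for Euclidean instances and fixed $\rho>\sqrt2$. All hidden constants depend only on $\rho$.

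1. **Customer generation (Theorem 7).** Every run reaches the gap $\rho$ with $O(p^{L(\rho)})$ customers. For an unfavorable choice among the optimal master solutions, $\Omega(p^{L(\rho)})$ customers are generated. For the lifted LP-relaxation with coverage tolerance $\delta$, the corresponding worst case is $\Theta(p^{L(\rho)}\delta^{1-L(\rho)})$.

2. **Coresets (Theorem 11).** There is always a set $Q$ of $O(p^{L(\rho)})$ customers with $\operatorname{cost}(I,S)\le\rho\operatorname{cost}(Q,S)$ for all sets $S\subseteq\mathbb R^N$ of at most $p$ centers. It can be computed in one pass and polynomial time. The size is optimal in the worst case, and any deterministic summary with this accuracy needs $\Omega(p^{L(\rho)})$ bits.

The restriction to $\rho>\sqrt2$ is necessary (Proposition 8).

Our tight lower bounds do not cover methods that choose customers and master solutions with full knowledge of $J$. For those we prove only the bounds $\Omega(p^2)$ for $\rho<1.847$ and $\Omega(p^3)$ for $\rho<1.538$.

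Section 2 defines customer generation and studies $L(\rho)$. Section 3 contains the geometric core of the paper. Section 4 applies it to customer generation, and Section 5 to coresets. Section 6 concludes.

### 1.2 Literature review

Restricting the pCP to a growing subset of customers underlies the algorithms of Chen and Chen (2009), Contardo et al. (2019) and Ales et al. (2024). Gaar and Sinnl (2022) use the idea inside a branch-and-cut algorithm, whose lifted inequalities attain the bound of Elloumi et al. (2004). These works assess the size of the subset experimentally.

In dimension $N$, a grid gives a subset of size $p\cdot O(1/\varepsilon)^N$ that preserves all costs within $1+\varepsilon$ (Agarwal and Procopiuc, 2002). In arbitrary dimension, the case $p=1$ is the furthest neighbor problem. Goel et al. (2001) obtained the ratio $\sqrt2$ from the smallest enclosing ball. Agarwal and Sharathkumar (2015) obtained $\sqrt2+\varepsilon$ in one pass with a dimension-free number of stored points, and showed that $\sqrt2$ is a barrier. Like Bădoiu et al. (2002), we use smallest enclosing balls to measure progress.

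The closest earlier work is on *semi-ladders*. Fabiański et al. (2019) bound the number of rounds of constraint generation by the length of such sequences. Abbasi et al. (2023) introduced a metric version, the scatter dimension, and noted that it is unbounded in Euclidean space for ratios below $\sqrt2$. Bourneuf and Pilipczuk (2025) and Kluk et al. (2026) use these notions to construct coresets in minor-free and planar graph metrics. Our Definition 3 is a fractional variant, and the reduction to it follows this line of work.

A pigeonhole argument from that work turns a bound $\ell$ for one center into a bound of order $p^\ell$ for $p$ centers. Thus a polynomial bound with *some* exponent can be obtained from known ideas. For $\rho=\sqrt2+\varepsilon$, however, $\ell$ is at least of order $1/\varepsilon$, as the simplex in Proposition 8 shows. Our contribution is the exact exponent for every ratio, the matching construction, and an efficient algorithm that attains it.

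Finally, the Euclidean pCP has a polynomial-time $(1+\sqrt3)$-approximation (Nagarajan et al., 2020). Ratios below $\sqrt{3/2}$ are W[1]-hard with parameter $p$ (Abbasi et al., 2024). Our lower bounds need no complexity assumption.

## 2 Customer generation

In this section we fix the procedure that we analyze and collect the basic properties of $L(\rho)$.

### 2.1 The procedure

Let $B(x,r)$ be the closed ball with center $x$ and radius $r$. A *weighting* $y$ assigns nonnegative weights to finitely many points. We write $|y|$ for its total weight and $y(x,r)$ for its weight in $B(x,r)$. It *covers* $x$ at radius $r$ if $y(x,r)\ge1$.

Let $LB^\#(Q)$ be the smallest radius at which a weighting on $J$ of total weight at most $p$ covers all of $Q$. This is the bound to which the lifting of Gaar and Sinnl (2022) converges on $Q$. The optimal solutions of their final LP are such weightings (Lemma 7 and Theorem 9 in the arXiv version).

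Assume $n\ge p+1$. Given $\rho>1$ and $\delta\in(0,1]$, *customer generation* proceeds as follows.

1. Initialize $Q$ with $p+1$ customers chosen farthest-first (Gonzalez, 1985): the first is arbitrary, and each further one maximizes the distance to those already chosen.
2. Solve the master problem on $Q$ in one of two ways.
   - In the *integer variant*, $LB=z(Q)$ and $y$ is the incidence vector of any optimal solution. Here we always take $\delta=1$.
   - In the *LP variant*, $LB=LB^\#(Q)$ and $y\in[0,1]^J$ is any weighting with $|y|=p$ that covers $Q$ at radius $LB$.
3. Call a customer $x$ *eligible* if $y(x,\rho\,LB)\le1-\delta$. If there is none, stop. Otherwise add one eligible customer to $Q$ and return to step 2.

When the integer variant stops, its solution $S$ satisfies $\operatorname{cost}(I,S)\le\rho\,LB\le\rho\,z(I)$. When the LP variant stops, every customer has weight more than $1-\delta$ within distance $\rho\,LB$.

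The LP variant is an idealization of the scheme `fixedCustomer` of Gaar and Sinnl (2022). It has the same initialization, but it completes the lifting before adding a customer, and it measures violation by missing coverage.

**Observation 1.** *Let $\gamma>0$ be the distance from the last initial customer to the nearest of the first $p$. In every round with an eligible customer, $\gamma/2\le LB<\gamma/(\rho-1)$.*

*Proof.* The $p+1$ initial customers have pairwise distances at least $\gamma$. Covering them at a radius below $\gamma/2$ therefore requires weight $p+1$.

Moreover, every customer is within $\gamma$ of an initial one, so $y$ covers it at radius $LB+\gamma$. If $LB\ge\gamma/(\rho-1)$, this radius is at most $\rho\,LB$, and no customer is eligible. ∎

### 2.2 The exponent

**Lemma 2.** *Let $\rho>\sqrt2$.*

*(a) The sequence $(\beta_\ell)$ is strictly increasing and unbounded, so $L(\rho)$ is finite.*

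*(b) $L(\rho')\le L(\rho)$ for all $\rho'$ sufficiently close to $\rho$.*

*(c) $L(\sqrt2+\varepsilon)\sqrt\varepsilon\to2^{3/4}\pi$ as $\varepsilon\to0^+$.*

*Proof.* Part (a) follows from

$$\varphi(\beta)-\beta=\frac{(2\beta-\rho)^2+\rho^2-2}{4\rho}\ge\frac{\rho^2-2}{4\rho}>0.$$

For (b), the strict inequality $\beta_{L(\rho)+1}>1$ is preserved under small changes of the ratio in (1).

For (c), put $u_\ell=\beta_\ell/\rho$. Then $u_1=0$ and $u_{\ell+1}=u_\ell^2+\frac14+\tau$, where $\tau=(\rho^2-2)/(4\rho^2)$. Klebanoff (2001) proved that the number of steps this iteration needs to exceed $2$ is asymptotic to $\pi/\sqrt\tau$ as $\tau\to0^+$.

Our stopping level is $1/\rho$, which is at least $2/3$ for small $\varepsilon$. Above this level each step adds at least $(u_\ell-\frac12)^2\ge1/36$, so the two counts differ by a bounded amount. The claim follows from $\tau\sim2^{-3/2}\varepsilon$. ∎

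For $\beta\in[0,1]$, the value $\varphi(\beta)$ increases with both $\beta$ and $\rho$, so $L$ is nonincreasing. The table in Section 1.1 is obtained by solving $\beta_\ell=1$.

## 3 The maximum length of a ladder

In this section we study the sequences of points that customer generation can produce while the lower bound is essentially constant. We bound their length in Section 3.1 and give the building block for a matching construction in Section 3.2.

**Definition 3.** A *$(p,\rho,\delta)$-ladder* is a sequence of points $x_1,\dots,x_T$ in a Euclidean space for which there are weightings $y^1,\dots,y^T$ such that, for every $t$,

$$|y^t|\le p,\qquad y^t(x_s,1)\ge1\ \text{ for all }s<t,\qquad y^t(x_t,\rho)\le1-\delta.$$

The weightings may be supported anywhere in the space. Since $\rho>1$, the points of a ladder are distinct.

### 3.1 An upper bound

For a finite nonempty set $Y$, let $m_Y$ and $r_Y$ be the center and the radius of its smallest enclosing ball. It is standard that $m_Y$ is a convex combination of points of $Y$ at distance exactly $r_Y$ from it. Averaging the squared distances from these points to an arbitrary point $c$ gives $r_Y^2+\|c-m_Y\|^2$. Hence

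$$Y\subseteq B(c,r)\quad\Longrightarrow\quad\|c-m_Y\|^2\le r^2-r_Y^2.\tag{2}$$

If $r_Y\le1$, we call $\beta(Y)=\sqrt{1-r_Y^2}$ the *slack* of $Y$. By (2), the center of every unit ball containing $Y$ is within $\beta(Y)$ of $m_Y$.

The following lemma shows that giving up a factor of order $p/\delta$ in cardinality advances the slack by one step of (1). The important point is that almost all negative correlation can first be removed at the price of a factor that does not depend on $p$.

**Lemma 4.** *Let $k\ge2$ be an integer and $\eta=1/(k-1)$. Let $X$ be a set of at least $k$ points of a $(p,\rho,\delta)$-ladder, with $r_X\le1$. Then there is a nonempty set $Y\subseteq X$ with*

$$|Y|\ge\frac{\delta}{k^2p}\,|X|\qquad\text{and}\qquad\beta(Y)>\varphi(\beta(X))-\eta.$$

*Proof.* Call two points $x,x'\in X$ *compatible* if $\langle x-m_X,\,x'-m_X\rangle\ge-\eta$. Any $k$ points of $X$ contain a compatible pair. Otherwise, the sum of the $k$ vectors $x-m_X$ would have squared norm less than $k-k(k-1)\eta=0$.

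Averaging over all $k$-subsets shows that there are at least $\binom{|X|}2/\binom k2$ compatible pairs. Assign each pair to its member that comes later in the ladder. At most $|X|-1$ points receive a pair. So some $x=x_t\in X$ is compatible with all points of a set $Z\subseteq X$ of earlier points, where $|Z|\ge|X|/k^2$.

Call a point $c$ *far* if $\|c-x\|>\rho$. The weighting $y^t$ covers $Z$ at radius $1$, and it has weight at most $1-\delta$ on points that are not far. Therefore

$$\sum_{c\text{ far}}y^t_c\,|Z\cap B(c,1)|\ge\delta|Z|.$$

Since $|y^t|\le p$, there is a far point $c$ for which $Y=Z\cap B(c,1)$ has at least $\delta|Z|/p>0$ elements. This is the required cardinality.

We now bound $\|x-m_Y\|$ in two ways. By (2), $\|c-m_Y\|\le\beta(Y)$, so

$$\|x-m_Y\|>\rho-\beta(Y)>0.$$

On the other hand, $m_Y$ lies in the convex hull of $Y$, so $\langle x-m_X,\,m_Y-m_X\rangle\ge-\eta$. Applying (2) to $Y\subseteq B(m_X,r_X)$ gives $\|m_Y-m_X\|^2\le r_X^2-r_Y^2$. Thus

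$$\|x-m_Y\|^2\le r_X^2+(r_X^2-r_Y^2)+2\eta=1-2\beta(X)^2+\beta(Y)^2+2\eta.$$

Combining the two estimates yields $\rho^2-2\rho\beta(Y)<1-2\beta(X)^2+2\eta$. This is equivalent to $\beta(Y)>\varphi(\beta(X))-\eta/\rho$. ∎

**Theorem 5.** *For every $\rho>\sqrt2$ there is a constant $C_\rho$ such that every $(p,\rho,\delta)$-ladder, in any dimension, has length at most $C_\rho\,p\,(p/\delta)^{L(\rho)-1}$.*

*Proof.* Write $L=L(\rho)$. For $\eta=1/(k-1)$ consider the sequence $\tilde\beta_1=0$, $\tilde\beta_{\ell+1}=\varphi(\tilde\beta_\ell)-\eta$. Since $\beta_{L+1}>1$, we can fix $k$, depending only on $\rho$, such that this sequence is nonnegative and $\tilde\beta_{L+1}>1$.

Suppose that a ladder has length $T\ge1+pk\,(k^2p/\delta)^{L-1}$. Its last weighting covers the first $T-1$ points at radius $1$. So some unit ball contains a set $X_1$ of at least $(T-1)/p$ of them, and $\beta(X_1)\ge\tilde\beta_1$.

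The map $\varphi$ is increasing on $[0,\infty)$. Repeated use of Lemma 4 therefore gives sets $X_1\supseteq\dots\supseteq X_L$ with

$$|X_\ell|\ge k\,(k^2p/\delta)^{L-\ell}\qquad\text{and}\qquad\beta(X_\ell)\ge\tilde\beta_\ell.$$

As $|X_L|\ge k$, the lemma applies once more. It produces a set with slack greater than $\tilde\beta_{L+1}>1$, which is impossible. ∎

### 3.2 A matching construction

Next we build a hierarchy of simplices whose levels follow the same recursion.

**Lemma 6.** *Let $\rho>\sqrt2$ with $L=L(\rho)\ge2$, and let $q\ge2$ be an integer. There is a set $X$ of $q^{L-1}$ unit vectors with the following property. For every $x\in X$ there is a set $C_x\subseteq B(0,2)$ of at most $(L-1)(q-1)$ points such that*

$$\operatorname{cost}(X\setminus\{x\},C_x)\le1\qquad\text{and}\qquad\|x-c\|>\rho\ \text{ for all }c\in C_x.$$

*Proof.* Put $b_\ell=\beta_\ell$ for $\ell<L$, and $b_L=1$. Then $0=b_1<\dots<b_L$ and $b_\ell\ge\varphi(b_{\ell-1})$. The latter inequality is equivalent to

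$$1-2b_{\ell-1}^2+b_\ell^2\ge(\rho-b_\ell)^2\qquad(2\le\ell\le L).\tag{3}$$

Let $s_\ell=\sqrt{b_\ell^2-b_{\ell-1}^2}>0$.

Consider the complete $q$-ary tree with root at level $1$ and leaves at level $L$. Give each internal node its own $(q-1)$-dimensional subspace, with all these subspaces mutually orthogonal. We assign a point $m_v$ to every node $v$. The root is placed at the origin. For an internal node $u$ at level $\ell-1$, the offsets $m_v-m_u$ of its children are the vertices of a regular simplex in the subspace of $u$, with centroid $0$ and circumradius $s_\ell$.

Let $X$ be the set of points of the leaves. A leaf below a node $v$ at level $\ell$ has squared distance $s_{\ell+1}^2+\dots+s_L^2=1-b_\ell^2$ from $m_v$. In particular, the points of $X$ are unit vectors.

Fix $x\in X$. For $2\le\ell\le L$, let $v$ be the node at level $\ell$ on the path from the root to $x$. For each of the $q-1$ siblings $w$ of $v$, put into $C_x$ the point

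$$c_w=m_w+b_\ell\,\frac{m_w-x}{\|m_w-x\|}.$$

It has norm at most $2$.

The vector $m_w-x$ is orthogonal to the subspaces of $w$ and of its descendants. Hence every leaf in the subtree of $w$ has squared distance $(1-b_\ell^2)+b_\ell^2=1$ from $c_w$. These subtrees together contain all leaves other than $x$, which proves the first assertion.

For the second, an edge of the simplex has squared length $2s_\ell^2\,q/(q-1)$. Using (3),

$$\|m_w-x\|^2=\frac{2q}{q-1}\,s_\ell^2+1-b_\ell^2>1-2b_{\ell-1}^2+b_\ell^2\ge(\rho-b_\ell)^2.$$

Thus $\|c_w-x\|=\|m_w-x\|+b_\ell>\rho$. ∎

## 4 The number of generated customers

We now apply the results of Section 3 to customer generation. Afterwards we consider lower bounds that hold for every way of choosing the customers.

### 4.1 The worst case of customer generation

**Theorem 7.** *Let $\rho>\sqrt2$ and $L=L(\rho)$. There are constants $c,C>0$, depending only on $\rho$, such that the following holds for the LP variant with any $\delta\in(0,1]$ and for the integer variant with $\delta=1$.*

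*(a) On every Euclidean instance, every run stops with $|Q|\le C\,p^L\delta^{1-L}$.*

*(b) For every $p\ge2L$ there are a Euclidean instance and a choice of optimal master solutions for which the run stops with $|Q|\ge c\,p^L\delta^{1-L}$. This holds for every initial customer and every rule for selecting an eligible customer.*

*Proof.* (a) By Lemma 2(b), choose $\rho'\in(\sqrt2,\rho)$ with $L(\rho')\le L$, and let $\theta=\rho/\rho'$. By Observation 1, the values of $LB$ in rounds that add a customer lie in a bounded number of intervals of the form $(r/\theta,r]$. This number depends only on $\rho$.

Consider the rounds that belong to one such interval. Each of their weightings covers all previously added customers at radius $r$. Furthermore, $\rho'r<\rho\,LB$, so the weight within distance $\rho'r$ of the new customer is at most $1-\delta$. After scaling by $1/r$, the customers added in these rounds form a $(p,\rho',\delta)$-ladder. Theorem 5 gives the bound.

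(b) For $L=1$ the initialization already has $p+1$ customers. Let $L\ge2$, so that $\rho\le1+\sqrt2$, and put

$$b=\Big\lfloor\frac p{2L}\Big\rfloor\ge1,\qquad q=\Big\lfloor\frac p{\delta L}\Big\rfloor\ge2.$$

Take points $o_0,\dots,o_b$ at pairwise distances at least $100$.

- The customers are one *anchor* at distance $1$ from $o_0$, and the points of the *blocks* $o_i+X$ for $1\le i\le b$, with $X$ from Lemma 6.
- The locations are $o_0,\dots,o_b$, the points of all sets $o_i+C_x$ for $i\ge1$ and $x\in X$, and $p$ dummy locations far from all customers.

Farthest-first selection visits the anchor and every block before it returns to a block. So the anchor belongs to the initial set. Its nearest location is at distance $1$, and $o_0,\dots,o_b$ serve all customers within distance $1$. Hence $LB=1$ in every round.

Let $o_i+x$ be any customer that is not yet in $Q$. Give weight $1$ to each $o_j$ with $j\ne i$, weight $1-\delta$ to $o_i$, and weight $\delta$ to each point of $o_i+C_x$. The total is at most

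$$b+1+\delta(L-1)q\le\frac p{2L}+1+\frac{(L-1)p}{L}\le p.$$

We fill it up to $p$ on the dummy locations. For $\delta=1$ the resulting weighting can be taken integral.

By Lemma 6, this weighting covers every customer other than $o_i+x$ at radius $1$. It is therefore an optimal master solution. Its weight within distance $\rho$ of $o_i+x$ is $1-\delta$, so $o_i+x$ is the only eligible customer.

In this way the run generates all $bq^{L-1}\ge\frac p{4L}\big(\frac p{2\delta L}\big)^{L-1}$ customers of the blocks. ∎

In the instance of part (b) for $L\ge2$, we have $z(I)=1$. So in the integer variant, every solution found before the last round costs more than $\rho$ times the true optimum.

### 4.2 Bounds for arbitrary choices of customers

We say that $Q$ *certifies* the ratio $\rho$ if $z(I)\le\rho\,z(Q)$. Every method whose lower bound comes from a subset of the customers has to find such a set.

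The following examples are adaptations of known configurations. The first is the scattering example of Abbasi et al. (2023). The second is a rescaled version of the usual embedding of vertex cover, as in Bandyapadhyay et al. (2022).

**Proposition 8.** *Let $p\ge1$.*

*(a) For every $q\ge3$ there is a Euclidean instance in which every set certifying the ratio $\sqrt2$ has at least $q$ customers.*

*(b) For $k\in\{2,3\}$ there is a Euclidean instance in which every set certifying a ratio below $(1-k^{-1/2})^{-1/2}$ has $\binom{p+k}k$ customers.*

*Proof.* (a) The customers are the vertices $v_1,\dots,v_q$ of a regular simplex with centroid $0$, and the locations are $-v_1,\dots,-v_q$. Scale so that $\|v_i+v_j\|=1$ for $i\ne j$. Then $\|2v_i\|^2=2(q-1)/(q-2)>2$. Add $p-1$ mutually remote customers, each with a location of its own.

The remote customers leave only one facility for the simplex, so $z(I)>\sqrt2$. If $v_i\notin Q$, opening $-v_i$ shows that $z(Q)\le1$.

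(b) The customers are the incidence vectors of the $k$-subsets of $\{1,\dots,p+k\}$. The locations are $\sqrt k\,e_j$ for $1\le j\le p+k$. The squared distance between a subset and location $j$ is $2k-2\sqrt k$ if the subset contains $j$, and $2k$ otherwise.

Every choice of $p$ locations misses exactly one subset, and every subset is missed by some choice. Thus $z(I)^2=2k$, while $z(Q)^2\le2k-2\sqrt k$ for every proper subset $Q$ of $I$. ∎

The two thresholds in (b) are approximately $1.8478$ and $1.5382$.

## 5 Coresets of optimal size

A set $Q\subseteq I$ is a *$\rho$-coreset* if

$$\operatorname{cost}(I,S)\le\rho\operatorname{cost}(Q,S)\qquad\text{for all }S\subseteq\mathbb R^N\text{ with }1\le|S|\le p.$$

Such a set certifies the ratio $\rho$ for every $J$, and a single integer master problem on it suffices. In this section we construct one without solving any integer program. Section 5.1 treats a fixed radius, and Section 5.2 treats all radii at once.

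### 5.1 A fixed radius

We want to keep a new customer $x$ if $p$ unit balls with centers far from $x$ can cover the customers kept so far. To test a relaxation of this condition, we replace all possible centers by a short list of points in one additional dimension. We identify $\mathbb R^N$ with $\mathbb R^N\times\{0\}$. The proof is a perceptron-type argument.

**Lemma 9.** *Fix $\sigma>1$ and $\eta\in(0,\frac12)$. Given a finite set $Q\subseteq\mathbb R^N$ and a point $x$, one can compute a list $\mathcal C\subseteq\mathbb R^{N+1}$ of size $(|Q|+2)^{O(1)}$, using $N(|Q|+2)^{O(1)}$ arithmetic operations, such that:*

*(i) $\|\hat c-x\|^2\ge\sigma^2-2\eta$ for all $\hat c\in\mathcal C$;*

*(ii) for every $c\in\mathbb R^N$ with $\|c-x\|>\sigma$ and $Q\cap B(c,1)\ne\emptyset$, there is a point $\hat c\in\mathcal C$ with $Q\cap B(c,1)\subseteq B(\hat c,\sqrt{1+2\eta})$.*

*Proof.* Let $K=\lceil\max\{4,\sigma^2\}/\eta^2\rceil$. Enumerate all points $a$ that can be reached from a point of $Q$ by at most $K$ steps of the forms

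$$a\leftarrow a+\eta\,\frac{v-a}{\|v-a\|^2}\quad(v\in Q,\ v\ne a),\qquad a\leftarrow a-\eta\,\frac{x-a}{\|x-a\|^2}\quad(x\ne a).$$

For each of them, put $(a,h)$ into $\mathcal C$, where $h\ge0$ and $h^2=\max\{0,\ \sigma^2-2\eta-\|x-a\|^2\}$. Only $h^2$ needs to be stored. Property (i) holds by construction.

For (ii), let $Y=Q\cap B(c,1)$ and start at any $a\in Y$. As long as possible, do one of the following:

- take a step of the first form with some $v\in Y$ that satisfies $\langle v-a,c-a\rangle>\eta$;
- take a step of the second form, provided that $\|x-a\|\le\sigma$ and $\langle x-a,c-a\rangle<-\eta$.

Each step adds to $a$ a vector $\eta w/\|w\|^2$ with $\langle w,c-a\rangle>\eta$. It therefore decreases $\|c-a\|^2$ by more than $\eta^2/\|w\|^2$. In particular, $\|c-a\|\le1$ throughout, so $\|w\|\le\max\{2,\sigma\}$. The process thus stops within $K$ steps.

At the final point $a$, every $v\in Y$ satisfies

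$$\|v-a\|^2+\|c-a\|^2=\|v-c\|^2+2\langle v-a,c-a\rangle\le1+2\eta.$$

We also have $\|x-a\|^2+\|c-a\|^2\ge\sigma^2-2\eta$. This is clear if $\|x-a\|>\sigma$, and otherwise it follows from the same identity with $x$ in place of $v$. Hence $h^2\le\|c-a\|^2$, and $\hat c=(a,h)$ has the required property. ∎

The *scan* at radius $1$ starts with $Q=\emptyset$ and processes points one at a time. For a point $x$, it computes $\mathcal C$. It then solves an LP to decide whether a weighting on $\mathcal C$ of total weight at most $p$ covers $Q$ at radius $\sqrt{1+2\eta}$. If so, it adds $x$ to $Q$. The scan at radius $r$ is obtained by scaling.

**Lemma 10.** *Let $Q$ be the set kept by the scan at radius $r$.*

*(a) If $|S|\le p$ and $\operatorname{cost}(Q,S)\le r$, then every processed point is within $\sigma r$ of $S$.*

*(b) If $\sqrt2<\rho'<\sqrt{(\sigma^2-2\eta)/(1+2\eta)}$, then $|Q|\le C_{\rho'}\,p^{L(\rho')}$.*

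*Proof.* Assume $r=1$.

(a) Suppose that a processed point $x$ is at distance more than $\sigma$ from $S$. The unit balls around $S$ contain all points kept before $x$. By Lemma 9(ii), the LP for $x$ was feasible. So $x\in Q$, which contradicts $\operatorname{cost}(Q,S)\le1$.

(b) Scale by $1/\sqrt{1+2\eta}$. By Lemma 9(i), the kept points and their LP solutions form a $(p,\rho',1)$-ladder in $\mathbb R^{N+1}$. Now apply Theorem 5. ∎

### 5.2 All radii in one pass

**Theorem 11.** *Fix $\rho>\sqrt2$ and let $L=L(\rho)$. All hidden constants and exponents below depend only on $\rho$.*

*(a) A $\rho$-coreset of size $O(p^L)$ of any finite set $I\subseteq\mathbb R^N$ can be computed deterministically in one pass. Between arrivals, the algorithm stores $O(p^L)$ customers. Processing one customer takes $N(p+1)^{O(1)}$ arithmetic operations and at most that much temporary memory.*

*(b) For every $p\ge2L$ there is a Euclidean point set all of whose $\rho$-coresets have size $\Omega(p^L)$.*

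*(c) Let $p\ge2L$. Suppose that a deterministic summary of $I$ allows one to compute, for every set $S$ of at most $p$ centers, a number between $\operatorname{cost}(I,S)$ and $\rho\operatorname{cost}(I,S)$. Then it has $\Omega(p^L)$ bits in the worst case over Euclidean point sets.*

*Proof.* (a) Choose $\rho'\in(\sqrt2,\rho)$ with $L(\rho')\le L$. Define $\sigma$ by $(\sigma+\eta)(1+\eta)=\rho$, where $\eta>0$ is so small that Lemma 10(b) applies.

To track the scale, we use the doubling technique of Charikar et al. (2004). We maintain a set $G$, initially empty, and a number $\Delta$, initially $0$. An arriving customer is added to $G$ if its distance from $G$ exceeds $\Delta$. Whenever $|G|$ reaches $p+1$, we perform an *update*:

1. Set $W=G$.
2. Set $\Delta$ to twice the smallest distance between two points of $W$.
3. Replace $G$ by a maximal subset of $W$ with pairwise distances greater than $\Delta$.

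Before an update, the points of $G$ are more than $\Delta$ apart. So an update at least doubles $\Delta$, and it leaves at most $p$ points in $G$. By induction, all customers seen so far are within $2\Delta$ of $G$. Moreover, after the first update, $\operatorname{cost}(W,S)\ge\Delta/4$ for every set $S$ of at most $p$ centers.

We run a scan for each radius $r\in[\Delta/4,\ 2\Delta/\eta]$ that is an integer power of $1+\eta$. There are $O(1)$ such radii. Each arriving customer is first passed to all running scans, and then $G$ is treated as above.

When an update raises $\Delta$ from a value $\Delta_0$, we discard the scans whose radii have become too small. Each new radius satisfies $r>2\Delta_0/\eta$, and we start its scan by processing $W$. At this moment all customers seen so far are within $2\Delta_0<\eta r$ of $W$. Consequently, for every running scan, each customer is within $\eta r$ of a point that this scan has processed.

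The output $Q$ is the union of $G$, $W$ and the sets kept by the running scans. The bounds on size and time follow from Lemmas 9 and 10, since each LP has a $0/1$ matrix of size polynomial in $p$.

It remains to show that $Q$ is a coreset. If $\Delta=0$, then $Q=I$. Otherwise, let $|S|\le p$, so that $\operatorname{cost}(Q,S)\ge\Delta/4$. Let $r$ be the smallest integer power of $1+\eta$ with $r\ge\operatorname{cost}(Q,S)$.

- If $r>2\Delta/\eta$, then $G\subseteq Q$ gives $\operatorname{cost}(I,S)\le r+2\Delta\le(1+\eta)r$.
- Otherwise the scan at radius $r$ is running, and Lemma 10(a) gives $\operatorname{cost}(I,S)\le(\sigma+\eta)r$.

In both cases, $\operatorname{cost}(I,S)\le(\sigma+\eta)(1+\eta)\operatorname{cost}(Q,S)=\rho\operatorname{cost}(Q,S)$.

(b) We claim that there is a set $P$ of $\Omega(p^L)$ points such that every $x\in P$ has a set $S_x$ of at most $p$ centers with

$$\operatorname{cost}(\{x\},S_x)>\rho\operatorname{cost}(P\setminus\{x\},S_x).\tag{4}$$

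For $L=1$, take any $p+1$ points and $S_x=P\setminus\{x\}$. For $L\ge2$, take the union of the blocks in the proof of Theorem 7(b) with $\delta=1$, together with the solutions constructed there. By (4), a $\rho$-coreset of $P$ cannot omit any point.

(c) Let $A$ and $A'$ be distinct nonempty subsets of $P$, say with $x\in A\setminus A'$. By (4), $\operatorname{cost}(A,S_x)>\rho\operatorname{cost}(A',S_x)$. No answer for $S_x$ is then valid for both sets. Hence the $2^{|P|}-1$ nonempty subsets of $P$ have distinct summaries. ∎

If $\beta_L<1$, that is, if $\rho$ is not the endpoint of a step of $L$, then parts (b) and (c) already hold in dimension $O(\log p)$. Indeed, one can carry out the construction for a slightly larger ratio and apply the lemma of Johnson and Lindenstrauss (1984) to its polynomially many points and centers.

**Corollary 12.** *For fixed $p$ and fixed $\rho>\sqrt2$, a $\rho$-approximate solution of the Euclidean pCP can be computed with $O((n+m)N)$ arithmetic operations.*

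*Proof.* Compute a $\rho$-coreset $Q$, which has constant size. In one pass over $J$, find the best single location for each nonempty subset of $Q$. Trying all partitions of $Q$ into at most $p$ parts, and adding arbitrary locations if necessary, gives a set $S$ that attains $z(Q)$. Then $\operatorname{cost}(I,S)\le\rho\,z(Q)\le\rho\,z(I)$. ∎

## 6 Conclusions

For Euclidean instances of arbitrary dimension and every fixed $\rho>\sqrt2$, one exponent $L(\rho)$ gives the worst-case behavior of integer customer generation, that of its LP counterpart, and the optimal size of a coreset. At $\sqrt2$ and below, the number of customers needed is not bounded by any function of $p$.

Three questions remain open.

- A method that inspects $J$ and chooses carefully among optimal master solutions may need fewer customers. Its best possible exponent lies between the bounds of Proposition 8 and $L(\rho)$. We do not know whether it stays bounded as $\rho$ approaches $\sqrt2$.
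- Our upper bounds include the case $I=J$, but the lower bound instances of Section 4 do not. The worst case of customer generation may be smaller there.
- For the planar benchmark instances from the literature, the packing bound is already linear in $p$ for every fixed ratio above one. Explaining the number of customers needed for exact optimality on such instances appears to require a different kind of analysis.
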